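# Learning the Intersection of Tasks in Two-layer Convolutional Neural Networks with Patch Dropout and Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer cubic convolutional neural network (CNN) can forget catastrophically even when its tasks share a general feature, because gradient descent prefers stronger task-specific features (Li et al., 2025). We show that patch dropout and weight decay change what the same network learns. We use a multi-view data model with orthogonal features, any number of tasks, and polynomially many samples per task. If the weight decay $\lambda$ is small and each task is trained long enough, the network keeps every feature that has been predictive in all tasks. It permanently removes every feature that has been non-predictive in one. When each feature is perfect or non-predictive in each task, and one is perfect in all tasks, no task is ever forgotten. This takes training time $(\frac34+o(1))\lambda^{-1}\log(1/\lambda)$ per task, and the constant $\frac34$ is sharp. On an explicit family with $K$ features, sequential training nearly attains the Bayes error on an unseen task. Every learner that sees only the mixture of the same training tasks has worst-case error at least $\frac12-\frac1{2\sqrt K}$ there. The price is that a removed feature cannot be learned again.

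## 1. Introduction

In continual learning (CL), a model is trained on one task after another. Its main obstacle is catastrophic forgetting (CF), the loss of accuracy on earlier tasks. Many remedies store old data or old parameters, and joint training on all tasks usually serves as the ideal benchmark.

Li et al. (2025) identified a cause of CF in a two-layer CNN. Each of their two tasks has a strong task-specific feature, which appears in the other task with a random sign. A weak general feature solves both tasks, but gradient descent (GD) does not learn it. The network instead learns the first task-specific feature and then erases it. They conclude that algorithms are needed which learn the robust feature even when it is weak.

The difficulty is that a single task does not reveal which of its predictive features is general. The learner has to compare tasks that it never sees together. We show that ordinary training can make this comparison, and that forgetting is how it does so. Patch dropout makes the network learn all predictive features of the first task. Later tasks suppress those that stop being predictive, and weight decay makes the suppression permanent. The weights therefore record the *intersection* of the predictive sets. No replay, task labels or task boundaries are used.

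Our contributions are as follows. They concern the cubic CNN with a fixed last layer and orthogonal features, under Condition 3.4.

- We prove the intersection law for any sequence of sufficiently long tasks (Theorem 5.1). It covers discrete GD, finite samples, noise patches, dependent features and any ratio of signal strengths. If each feature is perfect or non-predictive in each task, and one is always perfect, then no task is forgotten at any step (Corollary 5.2).
- Suppose every feature is predictive or non-predictive in each task, and the survivors are independent and noisy. As $\lambda\to0$, the output then approaches the Bayes log-odds given the survivors (Theorem 5.3).
- We determine the required task length to first order as $\lambda\to0$. One task below the threshold can bring CF back (Theorem 5.4).
- We give a family of tasks on which sequential training generalizes to an unseen task, while no learner given only their mixture does (Theorem 5.5).

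## 2. Related Works

**Theoretical Analysis of Catastrophic Forgetting.** Evron et al. (2022; 2023) bound forgetting in linear models when tasks recur. Schliserman et al. (2026) study convergence of CL in homogeneous networks. Taheri et al. (2025) prove small forgetting in the kernel regime for polylogarithmically many orthogonal XOR tasks. For cubic CNNs, Li et al. (2025) prove CF for two tasks, and Ding et al. (2026) analyze full replay. Our guarantee holds under feature learning, needs neither recurrence nor replay, and has a per-task cost that is polylogarithmic in the number of tasks.

**Feature Learning in Two-Layer CNNs.** The multi-view model is due to Allen-Zhu & Li (2023). Oh & Yun (2024) prove that removing patches helps a CNN learn more features of a single task, and we use dropout for the same purpose. Goodfellow et al. (2013) observed empirically that dropout reduces forgetting. Two other ingredients are known. The reciprocal of a weight is the mirror coordinate of a cubic parameterization (Woodworth et al., 2020). Weight decay makes the origin a local minimum at depth three or more (Ziyin et al., 2022).

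**Invariance and Selective Forgetting.** The work closest to Theorem 5.5 is Xu et al. (2024). In matrix sensing, they show that large-step SGD recovers an invariant signal when each batch comes from one freshly drawn, strongly heterogeneous environment. They also show that pooled SGD does not. They need no explicit regularizer. In our result the order is arbitrary, one non-predictive task removes a feature, and the lower bound covers all algorithms. That pooled data may not identify invariant features is known (Lin et al., 2022).

The rule that emerges from our dynamics resembles the elimination algorithm of Valiant (1984) and the AND-mask of Parascandolo et al. (2021). Zhou et al. (2022) proposed that forgetting can favor consistently useful features. Hess et al. (2026) argue that finding shared features requires observing tasks together. We give a setting in which it does not.

## 3. Preliminaries

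We consider an arbitrary fixed sequence of binary classification tasks $\tau=1,\dots,T$.

**Data.** Fix orthonormal vectors $\mathbf e_1,\dots,\mathbf e_K\in\mathbb R^d$ with $2\le K<d$. Let $\Pi$ be the projection onto their orthogonal complement. Fix $\alpha,\gamma\in(0,1]$, $P\ge1$ and $\sigma_\xi\ge1$.

**Definition 3.1.** A task consists of a distribution $\mu$ on $\{\pm1\}^K$ and strengths $\alpha_1,\dots,\alpha_K\in[\alpha,1]$. A data point $(\mathbf x,y)$ is drawn as follows.

1. Draw $y$ uniformly from $\{\pm1\}$ and, independently, $m\sim\mu$.
2. For $j\in[K]$, patch $j$ equals $z_j\alpha_j\mathbf e_j$, where $z_j=ym_j$.
3. The other $P$ patches are independent $\mathcal N(0,\sigma_\xi^2d^{-1}\Pi)$ noise vectors.

Both $\mu$ and the strengths may change between tasks. Each task has its own independent training set of $n$ i.i.d. points.

**Definition 3.2.** A *signed feature* is a pair $f=(j,s)\in[K]\times\{\pm1\}$, and $-f=(j,-s)$. Let $m_{-j}$ denote the coordinates of $m$ other than $j$. In a given task, $f$ is

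- *predictive* if $s\,\mathbb E[m_j\mid m_{-j}]\ge\gamma$ almost surely;
- *non-predictive* if $s\,\mathbb E[m_j\mid m_{-j}]\le0$ almost surely;
- *perfect* if $m_j=s$ almost surely.

We call $\mathbf e_j$ *random* if both of its signs are non-predictive. We write
$$\mathcal I_\tau=\{f:\ f\text{ is predictive in all of tasks }1,\dots,\tau\},$$
$$\mathcal J_\tau=\{f:\ f\text{ is non-predictive in at least one of tasks }1,\dots,\tau\},$$
and $V_\tau$ for the set of indices $j$ occurring in $\mathcal I_\tau$. The sequence is *separated* if every signed feature is predictive or non-predictive in every task. In that case $\mathcal J_\tau$ is the complement of $\mathcal I_\tau$.

*Remark 3.3.* If $f$ is predictive, then $-f$ is non-predictive. A sequence is separated whenever the $m_j$ are independent and each mean is zero or at least $\gamma$ in absolute value. The model of Li et al. (2025) is the case $K=3$, $T=2$. There, one feature is perfect in both tasks, and each of the others is perfect in one task and random in the other.

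**Model.** We use their network,
$$F(\mathbf x)=\sum_{c=1}^C\sum_{p=1}^{K+P}\langle\mathbf w_c,\mathbf x_p\rangle^3 .$$
Let $w_{c,j}=\langle\mathbf w_c,\mathbf e_j\rangle$, $H_j=\sum_cw_{c,j}^3$ and $h_j=\alpha_j^3H_j$. Feature $j$ contributes $m_jh_j$ to the margin $yF(\mathbf x)$. For $f=(j,s)$, let
$$W_f=\max_c\,s\,w_{c,j},\qquad U_f=1/W_f .$$

**Training Process.** We initialize $\mathbf w_c\sim\mathcal N(0,\sigma_0^2\mathbf I_d)$ independently and run $B_\tau$ steps on task $\tau$. At each step, every patch of every training point is kept independently with probability $\kappa\in(0,1)$ and is otherwise set to zero. With masked inputs $\tilde{\mathbf x}_i$ and $\ell(a)=\log(1+e^{-a})$, the update is
$$\mathbf w_c^+=(1-\eta\lambda)\mathbf w_c-\frac\eta n\sum_{i=1}^n\nabla_{\mathbf w_c}\ell\big(y_iF(\tilde{\mathbf x}_i)\big).$$
A superscript $+$ always denotes the value after one step. Test inputs are not masked, and the test error is $\mathbb P[yF(\mathbf x)\le0]$.

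Fix $\delta\in(0,\frac12)$ and let $B=\sum_\tau B_\tau$. Define
$$\rho=\kappa(1-\kappa)^{K-1},\qquad A=\alpha^3\gamma\rho,\qquad\chi=A/C,\qquad\varepsilon=\chi\lambda^{3/4}/10,$$
$$L=10\log(2CKPnB/\delta),\qquad Z=3\sigma_0\sigma_\xi\sqrt L,\qquad t_0=\lceil1/(\eta\lambda)\rceil .$$
Here $\rho$ is the probability that a given feature patch is the only feature patch kept.

**Condition 3.4.** For a sufficiently small absolute constant $c_0>0$:

1. The width satisfies $C\ge4\log(8K/\delta)$.
2. The weight decay and learning rate satisfy $0<\lambda\le c_0\chi^4$ and $0<\eta\le c_0\lambda^2$.
3. The initialization satisfies $\sigma_0\ge8\lambda/A$ and $CPZ^3\le c_0\varepsilon$.
4. The sample size and dimension satisfy $n\ge(K+L)/(c_0\varepsilon^2)$, $d\ge8L$ and $Z\sigma_\xi^2\big(1/n+P\sqrt{L/d}\big)\le c_0\lambda$.

We call task $\tau$ **long** if
$$\eta\lambda B_\tau\ \ge\ \tfrac34\log(1/\lambda)+\log(1/\chi)+6. \tag{1}$$

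*Remark 3.5.* To meet these requirements, take $\kappa=1/K$, so that $\rho\ge1/(eK)$. Set $\sigma_0=8\lambda/A$ and $\eta=c_0\lambda^2$, choose $\lambda$ small, and then choose $n$ and $d$ large. All of $1/\lambda$, $n$, $d$ and $B_\tau$ can be polynomial in $K,P,\sigma_\xi,1/\alpha,1/\gamma$ and $\log(T/\delta)$. For constant $K$, any constant $\kappa$ works. There is no upper bound on $d$, so the over-parameterized regime is included.

## 4. Theoretical Insights in Learning Process

This section is informal, and the proofs do not use it. Consider gradient flow with infinite data and no noise patches. Let $\psi(a)=-\ell'(a)=1/(1+e^a)$, let $b\in\{0,1\}^K$ be the mask on the feature patches, and define
$$g_j(h)=\mathbb E\Big[b_jm_j\,\psi\Big(\sum_kb_km_kh_k\Big)\Big]. \tag{2}$$
For $f=(j,+)$, the reciprocal weight follows
$$\frac{dU_f}{dt}=\lambda U_f-3\alpha_j^3g_j .$$

### 4.1. Dropout Keeps Every Predictive Feature

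Without dropout, two perfect features $u$ and $v$ have the same $g$. Then $U_v-(\alpha_v/\alpha_u)^3U_u$ grows like $e^{\lambda t}$. This quantity is typically positive when $\alpha_v\ll\alpha_u$, so the weak feature is lost.

With dropout, each feature must classify alone with probability $\rho$. A predictive feature with a small output then has $g_j\ge\gamma\rho/4$, however large the other features are. It grows whenever $U_f\le A/(4\lambda)$.

### 4.2. Weight Decay Makes Forgetting Permanent

Since $|g_j|\le1$, no data can decrease $U_f$ once it exceeds $3/\lambda$. A learned feature that turns random reaches this point in two phases. First the loss suppresses it, with $g_j$ of order $-W_f^3$. This brings $U_f$ to order $\lambda^{-1/4}$ within time $1/\lambda$. Weight decay then supplies the remaining factor $\lambda^{-3/4}$, which takes time $\frac34\lambda^{-1}\log(1/\lambda)$.

### 4.3. Mixing the Tasks Destroys Information

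In a mixture, a feature that fails in one task can look exactly like a feature that is moderately reliable in all tasks. Sequential training distinguishes them, because only the first has a long period without support.

## 5. Main Results

All results assume Condition 3.4. The statements about the network hold with probability at least $1-\delta$ over the initialization, training sets and masks. The proofs are in Appendix E.

**Theorem 5.1 (Intersection law).** *Suppose every task is long. For every $\tau$:*

1. *If $f=(j,s)\in\mathcal I_\tau$, then $sH_j\ge\gamma/(20C)$ at every step from $t_0$ to the end of task $\tau$.*
2. *If $f\in\mathcal J_\tau$, then $W_f\le(\lambda/6)(1-\eta\lambda/2)^k$ at $k$ steps after the end of task $\tau$, whatever the later tasks are.*
3. *If the sequence is separated, then at the end of task $\tau$ a test point from any task satisfies, with probability at least $1-\delta$,*
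$$\Big|F(\mathbf x)-\sum_{j\in V_\tau}z_j\alpha_j^3H_j\Big|\le\varepsilon .$$

The sets $\mathcal I_\tau$ and $\mathcal J_\tau$ depend neither on the strengths nor on the order of the first $\tau$ tasks. The next result includes the tasks for which Li et al. (2025) prove CF, provided all strengths are positive.

**Corollary 5.2 (No forgetting).** *Suppose every task is long, every signed feature is perfect or non-predictive in each task, and some signed feature is perfect in all tasks. Then the test error on task $\tau$ is at most $\delta$ at every step from the end of task $\tau$ onward. The same holds on every unseen task in which all of $\mathcal I_\tau$ is perfect. Moreover, at most $K-1$ of the tasks $2,\dots,T$ have error above $\delta$ when they arrive.*

For noisy survivors we can identify the learned function. In the next two theorems, $\lambda_0>0$ and the constants in $O(\cdot)$ depend only on $K,C,\alpha,\gamma,\kappa$.

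**Theorem 5.3 (Bayes log-odds).** *Suppose the sequence is separated, every task is long, and $\lambda\le\lambda_0$. Suppose that in task $\tau$ the variables $m_j$, $j\in V_\tau$, are independent, with means $r_j$ satisfying $|r_j|\le1-\gamma$. At the end of task $\tau$, a test point from that task satisfies, with probability at least $1-\delta$,*
$$F(\mathbf x)=\log\frac{\mathbb P[y=1\mid(z_j)_{j\in V_\tau}]}{\mathbb P[y=-1\mid(z_j)_{j\in V_\tau}]}+O(\lambda^{3/4}).$$
*The same holds on every task in which these features have the same joint law and strengths.*

The constant $\frac34$ in (1) cannot be lowered, even in the setting of Corollary 5.2.

**Theorem 5.4 (Sharp threshold).** *Let $K=2$, $T=3$, $\gamma=1$, $\alpha^3\le1/(20C^2)$ and $\lambda\le\lambda_0$. Let $(1,+)$ be perfect in all tasks. Let $(2,+)$ be perfect in tasks 1 and 3, and let $\mathbf e_2$ be random in task 2. All strengths are 1, except that $\mathbf e_1$ has strength $\alpha$ in task 2. Suppose tasks 1 and 3 are long and*
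$$2\le\eta\lambda B_2\le\tfrac34\log(1/\lambda)-\log(1/\chi)-3 .$$
*Then the accuracy on task 2 is at least $1-\delta$ at the end of task 2, and at most $\frac12+\delta$ at the end of task 3.*

Finally, we compare with joint training. Fix an integer $N\ge2$, let $\gamma=1-1/N$, and set all strengths to 1. For $v\in[K]$, we define a list $\mathcal T_v$ of $N(K-1)$ tasks. For each $j\ne v$, it contains one task with $\mathbb Em_j=0$ and $N-1$ tasks with $\mathbb Em_j=1$. In these $N$ tasks the coordinates are independent, and all coordinates other than $j$ have mean $\gamma$. The test task $\mathcal D_v$ has independent coordinates, with $\mathbb Em_v=\gamma$ and all other means zero. Its Bayes error is $1/(2N)$.

**Theorem 5.5 (Separation from joint training).**

1. *For every $v$, sequential training on $\mathcal T_v$, in any order and with long tasks, ends with error at most $1/(2N)+\delta$ on $\mathcal D_v$ and on every task of $\mathcal T_v$.*
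2. *Consider any randomized learner that is given only $\mathbf e_1,\dots,\mathbf e_K$ and the uniform mixture of $\mathcal T_v$, either exactly or through i.i.d. samples. For some $v$, its expected error on $\mathcal D_v$ is at least $\frac12-\frac1{2\sqrt K}$.*

*Remark 5.6.* Theorem 5.5 concerns the test task. It does not claim that sequential training has lower error on the training mixture. Also, part 2 of Theorem 5.1 is a permanent loss of plasticity. If a separated sequence has no general feature, all feature weights eventually decay toward zero. This effect relies on the flatness of the cubic activation at zero. In experiments with standard deep networks, weight decay often helps plasticity (Dohare et al., 2024).

## 6. Conclusion

In a two-layer cubic CNN with patch dropout, weight decay and long tasks, sequential training keeps the features that are always predictive and removes those that are ever non-predictive. This answers the request of Li et al. (2025) in their own model and can outperform every learner of the task mixture on an unseen task. Our analysis needs orthogonal features and a fixed last layer, and its polynomial requirements are not optimized. We have not tested whether deeper networks behave in the same way.

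## References

- Allen-Zhu, Z. and Li, Y. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. ICLR, 2023.
- Ding, M., Xu, J., and Ji, K. Provable effects of data replay in continual learning: A feature learning perspective. arXiv:2602.02767, 2026.
- Dohare, S. et al. Loss of plasticity in deep continual learning. Nature, 2024.
- Evron, I. et al. How catastrophic can catastrophic forgetting be in linear regression? COLT, 2022.
- Evron, I. et al. Continual learning in linear classification on separable data. ICML, 2023.
- Goodfellow, I. et al. An empirical investigation of catastrophic forgetting in gradient-based neural networks. arXiv:1312.6211, 2013.
- Hess, T., Jha, A., van de Ven, G. M., and Tuytelaars, T. Forgetting, plasticity, and co-observation: a third facet of continual learning. arXiv:2608.18803, 2026.
- Li, B., Wang, Y., and Liu, W. Towards understanding catastrophic forgetting in two-layer convolutional neural networks. ICML, 2025.
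- Lin, Y., Zhu, S., Tan, L., and Cui, P. ZIN: When and how to learn invariance without environment partition? NeurIPS, 2022.
- Oh, J. and Yun, C. Provable benefit of Cutout and CutMix for feature learning. NeurIPS, 2024.
- Parascandolo, G. et al. Learning explanations that are hard to vary. ICLR, 2021.
- Schliserman, M., Buzaglo, G., Evron, I., and Soudry, D. Convergence of continual learning in homogeneous deep networks. arXiv:2606.30559, 2026.
- Taheri, H., Ghosh, A., and Mazumdar, A. On the theory of continual learning with gradient descent for neural networks. arXiv:2510.05573, 2025.
- Valiant, L. G. A theory of the learnable. Communications of the ACM, 1984.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Woodworth, B. et al. Kernel and rich regimes in overparametrized models. COLT, 2020.
- Xu, Y., Gu, Y., and Fang, C. The implicit bias of heterogeneity towards invariance: A study of multi-environment matrix sensing. NeurIPS, 2024.
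- Zhou, H., Vani, A., Larochelle, H., and Courville, A. Fortuitous forgetting in connectionist networks. ICLR, 2022.
- Ziyin, L., Li, B., and Meng, X. Exact solutions of a deep linear network. NeurIPS, 2022.

## A. Useful Lemmas

Since $K\rho\le1$, Condition 3.4 gives
$$\chi\le\frac1{CK},\qquad\lambda^{1/4}\le c_0^{1/4}\chi,\qquad\sigma_0\sqrt{2L}\le Z\le\lambda^{1/4}. \tag{3}$$
We use these bounds and the smallness of $c_0$ throughout. Replacing $(\mathbf e_j,m_j)$ by $(-\mathbf e_j,-m_j)$ leaves the data unchanged. We may therefore take $s=+$ when studying a signed feature.

**Lemma A.1 (Standard bounds).** *For $G\sim\mathcal N(0,1)$, we have $\mathbb P[|G|>\sqrt{2L}]\le2e^{-L}$ and $\mathbb P[G\ge\frac12]\ge\frac14$. A standard Gaussian vector in $\mathbb R^d$ has squared norm above $2d$ with probability at most $e^{-d/8}$. For a class of sets of VC dimension at most $D$ and $n$ i.i.d. points, with probability at least $1-e^{-L}$ all empirical frequencies are within $c_1\sqrt{(D+L)/n}$ of their means. Here $c_1$ is an absolute constant.*

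The last statement is Theorem 8.3.23 of Vershynin (2018) combined with the bounded differences inequality.

**Lemma A.2 (Population gradient).** *Let $f=(j,+)$ and $h\in\mathbb R^K$.*

1. *If $f$ is predictive and $h_j\le\gamma/2$, then $g_j\ge\gamma\rho/4$.*
2. *If $f$ is non-predictive and $h_j\ge0$, then $g_j\le-(\rho/5)\min\{h_j,1\}$.*
3. *If $\mathbf e_j$ is random, then $g_j\ge-\max\{h_j,0\}/4$.*
4. *If $f$ is perfect, then $g_j\ge\rho\,\psi(h_j)$.*

*Proof.* Let $r=\mathbb E[m_j\mid m_{-j}]$ and $M=\sum_{k\ne j}b_km_kh_k$. Then $g_j=\kappa\,\mathbb E\Gamma$, where
$$\Gamma=\tfrac{1+r}2\,\psi(M+h_j)-\tfrac{1-r}2\,\psi(M-h_j).$$
With probability $\rho/\kappa$, all other feature patches are dropped and $M=0$.

For part 1, $\Gamma$ is decreasing in $h_j$, so take $h_j=a:=\gamma/2$. We have $\psi(M+a)\ge e^{-a}\psi(M)$ and $\psi(M-a)\le e^a\psi(M)$. Hence
$$\Gamma\ge\psi(M)\cosh(a)\,(\gamma-\tanh a)\ge\gamma\psi(M)/2,$$
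and $\kappa\,\mathbb E\psi(M)\ge\rho/2$ gives the claim.

For part 2, $\Gamma\le\frac12[\psi(M+h_j)-\psi(M-h_j)]\le0$. At $M=0$ the middle expression is $-\frac12\tanh(h_j/2)\le-\frac15\min\{h_j,1\}$.

Part 3 holds because $r=0$ and $\psi$ is decreasing and $\frac14$-Lipschitz. Part 4 holds because $\Gamma=\psi(M+h_j)\ge0$. ∎

## B. Theoretical Results at the Initialization

**Lemma B.1.** *With probability at least $1-\delta$, the following hold.*

1. *At initialization, $W_f\ge\sigma_0/2$, $|w_{c,j}|\le\sigma_0\sqrt{2L}$ and $\|\mathbf w_c\|\le2\sigma_0\sqrt d$ for all $f,c,j$.*
2. *Any two distinct training noise vectors $\boldsymbol\xi,\boldsymbol\xi'$, from any tasks, satisfy*
$$\|\boldsymbol\xi\|^2\le2\sigma_\xi^2,\qquad|\langle\boldsymbol\xi,\boldsymbol\xi'\rangle|\le2\sigma_\xi^2\sqrt{L/d},\qquad\max_c|\langle\mathbf w_c(0),\boldsymbol\xi\rangle|\le Z .$$
3. *At every step and for every $j$,*
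$$\sup_{h\in\mathbb R^K}\Big|\frac1n\sum_ib_{ij}m_{ij}\,\psi\Big(\sum_kb_{ik}m_{ik}h_k\Big)-g_j(h)\Big|\le\frac\varepsilon{12}.$$

*Proof.* The bounds on $W_f$ fail with probability at most $2K(3/4)^C\le\delta/4$. The other bounds in parts 1 and 2 follow from Lemma A.1. For the inner products, condition on one vector satisfying its norm bound. The two conditional variances are at most $2\sigma_\xi^4/d$ and $4\sigma_0^2\sigma_\xi^2$.

For part 3, fix a step. The pairs $(b_i,m_i)$, $i\in[n]$, are i.i.d. We have $\psi(a)=\mathbb P[\theta>a]$ for a standard logistic variable $\theta$. So each summand is an average over $\theta$ of the difference of the indicators of
$$\Big\{b_jm_j=1,\ \sum_kb_km_kh_k<\theta\Big\}\quad\text{and}\quad\Big\{b_jm_j=-1,\ \sum_kb_km_kh_k<\theta\Big\}.$$
As $(h,\theta)$ varies, each family consists of halfspaces intersected with a fixed set, so it has VC dimension at most $K+1$. Lemma A.1 bounds the supremum by $2c_1\sqrt{(K+1+L)/n}\le\varepsilon/12$.

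Apart from the bounds on $W_f$, there are at most $10(CKPnB)^2$ events, each failing with probability at most $2e^{-L}$. Their total is below $\delta/2$. ∎

We work on this event from now on.

## C. Update Rule for Each Component

Let $\psi_i=\psi(y_iF(\tilde{\mathbf x}_i))$ and $\hat g_j=\frac1n\sum_ib_{ij}m_{ij}\psi_i\in[-1,1]$. By orthogonality,
$$w_{c,j}^+=(1-\eta\lambda)w_{c,j}+3\eta\alpha_j^3\hat g_jw_{c,j}^2. \tag{4}$$

**Lemma C.1 (Background noise).** *At every step, the noise patches contribute at most $CPZ^3\le c_0\varepsilon$ in absolute value to the output on each masked training point. The same holds on a test point with probability at least $1-\delta$. Moreover, $|\hat g_j-g_j(h)|\le\varepsilon/6$.*

*Proof.* We show by induction that $|\langle\mathbf w_c,\boldsymbol\xi\rangle|\le Z$ for all training noise vectors of all tasks, and that $\|\Pi\mathbf w_c\|\le2\sigma_0\sqrt d$. Both hold initially. The update is
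$$\Pi\mathbf w_c^+=(1-\eta\lambda)\Pi\mathbf w_c+\frac{3\eta}n\sum_{(i,p)\text{ kept}}y_i\psi_i\langle\mathbf w_c,\boldsymbol\xi_{i,p}\rangle^2\boldsymbol\xi_{i,p}.$$
The inner product of the last term with any training noise vector has absolute value at most
$$6\eta Z^2\sigma_\xi^2\big(1/n+P\sqrt{L/d}\big)\le\eta\lambda Z .$$
Its norm is at most
$$3\sqrt2\,\eta PZ^2\sigma_\xi=9\sqrt2\,\eta\sigma_0PZ\sigma_\xi^2\sqrt L\le2\eta\lambda\sigma_0\sqrt d .$$
This closes the induction.

For a test noise vector, $\langle\mathbf w_c,\boldsymbol\xi\rangle$ has variance at most $4\sigma_0^2\sigma_\xi^2$. All $CP$ such products are therefore bounded by $Z$, except with probability at most $2CPe^{-L}\le\delta$. The last claim follows from Lemma B.1(3), since $\psi$ is $\frac14$-Lipschitz. ∎

**Lemma C.2 (Bounded weights).** *At every step, $Q:=\sum_{c,j}w_{c,j}^2\le4/\lambda$.*

*Proof.* Initially $Q\le CKZ^2\le1$ by (3). Suppose $Q\le4/\lambda$, so that $9\eta^2Q^2\le\eta$. For $V\subseteq[K]$, let $Q_V=\sum_c\sum_{j\in V}w_{c,j}^2$. Squaring (4) gives
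$$Q_V^+\le(1-\eta\lambda)Q_V+6\eta(1-\eta\lambda)\sum_{j\in V}h_j\hat g_j+\eta. \tag{5}$$
For $V=[K]$, the sum equals $\frac1n\sum_iM_i\psi_i$, where $M_i=\sum_jb_{ij}m_{ij}h_j$. Lemma C.1 gives $\psi_i\le e^{1/4-M_i}$, so $M_i\psi_i\le e^{-3/4}<\frac12$. Thus $Q^+\le(1-\eta\lambda)Q+4\eta\le4/\lambda$. ∎

**Lemma C.3 (Reciprocal weights).** *Let $f=(j,+)$, $W=W_f$ and $U=U_f$. At every step $t$, we have $W>0$ and $\frac78W\le W^+\le\frac98W$. Moreover,*
$$U^+\ge U+\eta(\lambda U-3\alpha_j^3g_j-\varepsilon), \tag{6}$$
$$U^+\le U+\eta(\lambda U-3\alpha_j^3g_j+\varepsilon)\quad\text{if }U\le6/\lambda, \tag{7}$$
$$U_f+U_{-f}\ge\lambda^{-1/4}(1+\eta\lambda)^t, \tag{8}$$
$$W^+\le(1-\eta\lambda/2)W\quad\text{if }W\le\lambda/6. \tag{9}$$

*Proof.* Let $\beta=3\alpha_j^3\hat g_j\in[-3,3]$. By (4), all channels undergo the same map $w\mapsto w(1-\eta\lambda+\eta\beta w)$. This map fixes $0$ and is increasing on $|w|\le2/\sqrt\lambda$. Hence $W$ stays positive and
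$$W^+=W(1-x),\qquad x=\eta(\lambda-\beta W),\qquad|x|\le7\eta/\sqrt\lambda\le\tfrac18 .$$
This proves the first claims and (9). Taking reciprocals gives
$$U^+=U+\eta(\lambda U-\beta)+\frac{Ux^2}{1-x}. \tag{10}$$
The last term is nonnegative. If $U\le6/\lambda$, it is at most
$$3\eta^2(\lambda^2U+9W)\le72\eta^2/\sqrt\lambda\le\eta\varepsilon/2 .$$
Lemma C.1 gives $|\beta-3\alpha_j^3g_j|\le\varepsilon/2$, which proves (6) and (7).

For $-f$, identity (10) holds with $-\beta$ in place of $\beta$. Adding the two identities gives $(U_f+U_{-f})^+\ge(1+\eta\lambda)(U_f+U_{-f})$. Initially $U_f\ge\lambda^{-1/4}$ by (3), and (8) follows. ∎

## D. Learning Dynamics within a Task

Set
$$U_{\rm lo}=(2C/\gamma)^{1/3},\qquad U_{\rm hi}=\frac A{4\lambda},\qquad u=\frac{\chi\lambda^{-1/4}}5 .$$
By (3), we have $2U_{\rm lo}\le U_{\rm hi}\le6/\lambda$, $4U_{\rm lo}\le\lambda^{-1/4}$ and $u\ge1$. Also, $\lambda u=2\varepsilon$.

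**Lemma D.1 (Survival).** *Suppose $U_f\le U_{\rm hi}$ at some step, and $f=(j,s)$ is predictive throughout a period starting at that step. The period may span several tasks. After its first $t_0$ steps and until its end,*
$$U_f\le2U_{\rm lo}\qquad\text{and}\qquad sH_j\ge\frac\gamma{20C}.$$

*Proof.* Take $s=+$ and write $U=U_f$. If $U_{\rm lo}\le U\le U_{\rm hi}$, then $h_j\le C/U^3\le\gamma/2$. Lemma A.2(1) and (7) give
$$U^+\le U+\eta\big(\tfrac A4-\tfrac{3A}4+\varepsilon\big)\le U-\eta A/4 .$$
So $U$ falls below $U_{\rm lo}$ within $t_0$ steps. One step multiplies $U$ by at most $8/7$, so $U\le2U_{\rm lo}$ from then on. Now (8) gives $U_{-f}\ge\lambda^{-1/4}/2$. Therefore
$$H_j\ge W_f^3-CW_{-f}^3\ge\frac\gamma{16C}-8C\lambda^{3/4}\ge\frac\gamma{20C}.\qquad∎$$

**Lemma D.2 (Removal).** *Suppose $f$ is non-predictive in a task. After the first $t_0$ steps of that task and until its end, $U_f\ge u$. If the task is long, then $W_f\le\lambda/6$ at its end.*

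*Proof.* Take $f=(j,+)$ and write $W=W_f$, $U=U_f$. Count $t$ from the start of the task, which only weakens (8). At each step, one of two cases holds.

*Case (a): $CW_{-f}^3>W^3/2$.* Then $U_{-f}<(2C)^{1/3}U$. Since $u\le\lambda^{-1/4}/(10C)$, inequality (8) gives
$$U\ge\frac{\lambda^{-1/4}(1+\eta\lambda)^t}{3C}\ge3u(1+\eta\lambda)^t .$$

*Case (b): $CW_{-f}^3\le W^3/2$.* Then $h_j\ge\alpha^3W^3/2$. Lemma A.2(2) and (6) give
$$U^+\ge(1+\eta\lambda)U+\frac{\eta\alpha^6\rho}4\min\{W^3,1\}-\frac{\eta\lambda u}2. \tag{11}$$

While $U<u$, case (b) holds and $\min\{W^3,1\}\ge u^{-3}$. Since $\lambda u^4=\chi^4/625\le\alpha^6\rho/8$, inequality (11) gives $U^+\ge U+\eta\lambda u$. Hence $U\ge u$ at some step $t_1\le t_0$.

We claim that for the rest of the task,
$$U(t)\ge\frac u2\big(1+(1+\eta\lambda)^{t-t_1}\big).$$
In case (b), the inductive step follows from $U^+-\frac u2\ge(1+\eta\lambda)(U-\frac u2)$. In case (a), it follows from $U^+\ge\frac89U\ge u(1+\eta\lambda)^{t+1}$. This proves the claim and the first assertion.

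Let $R=\log(12/(\lambda u))=\frac34\log(1/\lambda)+\log(1/\chi)+\log60$. We have $\log(1+\eta\lambda)\ge\eta\lambda/(1+\eta\lambda)$ and $\eta\lambda t_1\le1+\eta\lambda$. So the claim gives $U\ge6/\lambda$ once $\eta\lambda t\ge(1+\eta\lambda)(R+1)$. Condition 3.4 gives $\eta\lambda(R+1)\le\frac12$. Since $\log60+\frac32<6$, inequality (1) suffices. ∎

## E. Proofs of the Main Results

**Proof of Theorem 5.1.** Initially $U_f\le2/\sigma_0\le U_{\rm hi}$ for every $f$, so Lemma D.1 gives part 1. Lemma D.2 and (9) give part 2.

For part 3, if $j\notin V_\tau$, then both signs of $j$ lie in $\mathcal J_\tau$, so $|H_j|\le C(\lambda/6)^3$. By Lemma C.1, with probability at least $1-\delta$ these features and the noise contribute at most
$$KC(\lambda/6)^3+c_0\varepsilon\le\varepsilon \tag{12}$$
in absolute value. ∎

**Proof of Corollary 5.2.** Consider any step from the end of task $\tau$ onward, and a test task in which all of $\mathcal I_\tau$ is perfect. Task $\tau$ is one such task.

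If $(j,s)\in\mathcal I_\tau$, then $m_j=s$ and $(j,-s)\in\mathcal J_\tau$. If $j\notin V_\tau$, then both signs lie in $\mathcal J_\tau$. In either case, Theorem 5.1(2) gives $m_jH_j\ge-C(\lambda/6)^3$. By Theorem 5.1(1), the feature that is perfect in all tasks contributes at least $\alpha^3\gamma/(20C)$ to the margin. By (12), with probability at least $1-\delta$,
$$yF(\mathbf x)\ge\frac{\alpha^3\gamma}{20C}-\varepsilon>0 .$$

It follows that task $\tau+1$ can have error above $\delta$ on arrival only if $\mathcal I_{\tau+1}\subsetneq\mathcal I_\tau$. Since $|\mathcal I_1|\le K$ and $|\mathcal I_T|\ge1$, this happens at most $K-1$ times. ∎

**Proof of Theorem 5.3.** Write $V=V_\tau$. If $V$ is empty, Theorem 5.1(3) is the claim. Otherwise, orient the surviving features so that their signs are $+$. In this proof $h=(h_j)_{j\in V}$, and
$$\Phi(h)=\mathbb E\,\ell\Big(\sum_{j\in V}b_jm_jh_j\Big),\qquad h_j^*=\log\frac{1+r_j}{1-r_j}.$$
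By independence, for each mask $b$ the sum $\sum_{j\in V}b_jz_jh_j^*$ is the log-odds of $y$ given the kept features in $V$. So $h^*$ minimizes the convex function $\Phi$.

The events that exactly one feature patch is kept are disjoint, and each has probability $\rho$. Each $m_j$, $j\in V$, takes either sign with probability at least $\gamma/2$. Hence
$$\Phi(h)\ge\frac{\gamma\rho}2\|h\|_1,\qquad\nabla^2\Phi(h)\succeq\rho\,\mathrm{diag}\big(\ell''(h_j)\big). \tag{13}$$

*Step 1: only the survivors matter.* Consider task $\tau$ after its first $t_0$ steps. Lemma D.2 and (9) give $W_f=O(\lambda^{1/4})$ for all $f\notin\mathcal I_\tau$. Lemma D.1 gives $W_f\ge1/(2U_{\rm lo})$ for all $f\in\mathcal I_\tau$. Features outside $V$ thus contribute $O(\lambda^{3/4})$ to each margin. By Lemma C.1,
$$\hat g_j=-\partial_j\Phi(h)+O(\lambda^{3/4})\qquad(j\in V). \tag{14}$$

*Step 2: the weights become bounded.* Convexity gives $-\langle h,\nabla\Phi(h)\rangle\le\log2-\Phi(h)$. By (13) and (14), for small $\lambda$,
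$$\sum_{j\in V}h_j\hat g_j\le\log2-\frac{\gamma\rho}4\|h\|_1 .$$
All negative weights are $O(\lambda^{1/4})$, so $Q_V>CK$ implies $\|h\|_1\ge\alpha^3\big((Q_V/(CK))^{3/2}-C\big)$. By (5), there is therefore a constant $Q_0$ such that $Q_V^+\le Q_V-\eta$ whenever $Q_V\ge Q_0$. In all cases $Q_V^+\le Q_V+6\eta$. Since $Q_V\le4/\lambda$, after $4t_0$ further steps we have $Q_V\le Q_0+1$ for the rest of the task.

*Step 3: convergence.* With bounded weights, cubing (4) and using (14) gives
$$h_j^+=h_j-\eta a_j\partial_j\Phi(h)+O(\eta\lambda^{3/4}),\qquad a_j=9\alpha_j^6\sum_cw_{c,j}^4 .$$
By Steps 1 and 2, each $a_j$ lies between two positive constants. The Hessian of $\Phi$ is bounded. By (13), $\Phi$ is strongly convex on a fixed ball containing $h^*$ and the iterates. Let $\Delta=\Phi(h)-\Phi(h^*)$. For constants $a,a'>0$,
$$\Delta^+\le\Delta-a\eta\|\nabla\Phi\|^2+O(\eta\lambda^{3/4})\|\nabla\Phi\|+O(\eta^2)\le(1-a'\eta)\Delta+O(\eta\lambda^{3/2}).$$
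After $t_0$ further steps, and for the rest of the task, $\Delta=O(e^{-a'/\lambda}+\lambda^{3/2})$. Hence $\|h-h^*\|=O(\lambda^{3/4})$. A long task has at least $6t_0$ steps, so Theorem 5.1(3) completes the proof. ∎

**Proof of Theorem 5.4.** Write $W_j,U_j$ for $W_{(j,+)},U_{(j,+)}$, and let $\Lambda=\log(1/\lambda)$.

*Task 1.* By Lemma D.1, $U_2\le2U_{\rm lo}$ at its end, and $H_1\ge1/(20C)$ from then on. By Lemma D.2 and (9), all negative feature weights have magnitude at most $\lambda/6$ from then on.

*Task 2.* Since $B_2\ge t_0$, Lemma D.2 gives $|H_2|=O(\lambda^{3/4})$ at its end. Feature 1 contributes at least $\alpha^3/(20C)$ to the margin. By Lemma C.1, the accuracy is at least $1-\delta$.

We next show that feature 2 remains recoverable. Let $u_1=(C/\lambda)^{1/4}$ and count $t$ from the start of task 2. We claim that
$$U_2(t)+u_1\le3u_1(1+\eta\lambda)^t\qquad(0\le t\le B_2).$$
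This holds at $t=0$. By the upper bound on $B_2$, the right side is at most $3C^{1/4}\chi/(e^3\lambda)\le U_{\rm hi}$, so (7) applies during the induction. If $U_2<u_1$, then $U_2^+\le2u_1$. If $U_2\ge u_1$, Lemma A.2(3) gives $-3g_2\le\frac34C/u_1^3=\frac34\lambda u_1$. As $\varepsilon\le\lambda u_1/4$, we get $U_2^++u_1\le(1+\eta\lambda)(U_2+u_1)$. This proves the claim, so $U_2\le U_{\rm hi}$ at the end of task 2.

*Task 3, feature 2.* By Lemma D.1, $U_2\le2U_{\rm lo}$ after $t_0$ steps. From then on, whenever $CW_2^3\le\Lambda/2$, Lemma A.2(4) gives $g_2\ge\rho\sqrt\lambda/2$. For small $\lambda$, inequality (7) then gives $U_2^+\le U_2-\eta\rho\sqrt\lambda$. So $CW_2^3$ exceeds $\Lambda/2$ within $t_0$ more steps. Afterwards it stays above $(\frac78)^3\Lambda/2\ge\Lambda/3$. At the end of the task, therefore, $H_2\ge\Lambda/(4C)$.

*Task 3, feature 1.* Both features are perfect, so every training point that keeps patch 1 has margin at least $W_1^3-1$. If $W_1^3\ge2\Lambda$, then $\hat g_1\le e\lambda^2$. Since $W_1\le2/\sqrt\lambda$, equation (4) then gives $W_1^+\le(1-\frac34\eta\lambda)W_1$. The task is long, so for small $\lambda$,
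$$\frac2{\sqrt\lambda}\,e^{-\frac34\eta\lambda B_3}\le2\lambda^{1/16}<1 .$$
Thus $W_1^3<2\Lambda$ at some step of task 3. Afterwards $W_1^3\le(\frac98)^3\,2\Lambda\le3\Lambda$. At the end of the task, therefore, $H_1\le3C\Lambda$.

A test point of task 2 has $m_2=-1$ with probability $\frac12$. On this event, the features contribute at most
$$3\alpha^3C\Lambda-\frac\Lambda{4C}\le-\frac\Lambda{10C}$$
to the margin. By Lemma C.1, the accuracy is at most $\frac12+\delta$. ∎

**Proof of Theorem 5.5.** For part 1, the sequence is separated. The signed feature $(v,+)$ is predictive in every task, and every other feature is random in one task. So $\mathcal I_T=\{(v,+)\}$ in any order. By Theorem 5.1, $H_v\ge\gamma/(20C)>\varepsilon$, and the network predicts $z_v$ with probability at least $1-\delta$. In every task under consideration, $\mathbb P[z_v\ne y]=(1-\gamma)/2=1/(2N)$.

For part 2, the $N$ tasks associated with an index $j$ differ only in the mean of $m_j$, and these means average to $\gamma$. Their mixture is therefore the product distribution with all means equal to $\gamma$. The mixture of $\mathcal T_v$ is this same distribution for every $v$. Hence the law of the learner's output does not depend on $v$.

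Under each $\mathcal D_v$, the vector $z$ is uniform on $\{\pm1\}^K$ and independent of the noise, and $\mathbb E[y\mid\mathbf x]=\gamma z_v$. Let $\varphi(z)\in[-1,1]$ be the learner's $\pm1$ prediction, averaged over its samples, its randomness and the test noise. This function does not depend on $v$, and the expected error on $\mathcal D_v$ equals
$$\frac12-\frac\gamma2\,\mathbb E[\varphi(z)z_v].$$
The functions $z_1,\dots,z_K$ are orthonormal, so Bessel's inequality gives $\sum_v\mathbb E[\varphi(z)z_v]^2\le1$. Some $v$ therefore has $\mathbb E[\varphi(z)z_v]\le1/\sqrt K$, which proves the bound. ∎
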